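# Can node selection replace the lexicographic rule for submodular flows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The push-relabel algorithm of Frank and Miklós for submodular flows performs $O(n^3)$ basic operations with the lexicographic rule and $O(n^4)$ without it. We ask whether a better choice of the node to be treated can make up the difference. For integral data with initial total excess $U$, a threshold rule needs only $O(n^3+n^2\log U)$ operations, however the pushes are chosen. No selection rule is much better in the worst case. In particular, from a suitable start with exponentially large numbers and non-zero levels, every rule can be forced to make $\Omega(n^4/\log^2 n)$ pushes. From zero levels, badly chosen pushes cost $\Omega(n^4)$ operations under the highest level rule and exponentially many under the lowest level rule.

## 1 Introduction

A push-relabel algorithm makes two kinds of choices. It selects a node with excess, and it decides where the excess goes. For submodular flows, the second choice is traditionally governed by one fixed ordering of the nodes. This lexicographic rule originates with Schönsleben [8] and is used in the cubic bound of Fujishige and Zhang [6]. Frank and Miklós [5] discovered that it can be dropped when a node of highest level is always selected. Their bound on the number of basic operations then grows from $O(n^3)$ to $O(n^4)$.

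Our aim is to decide whether this loss is real, and whether some other selection rule avoids it. Suppose that we select the nodes while an adversary chooses the pushes. For integral data with initial total excess at most $U$, where $U\ge n^6$, we show that the best selection rule has worst-case cost

$$n^3+n^2\min\{\log U,\ n^2\}$$

up to a factor of $O(\log^2 n)$. So the lexicographic rule is not needed for the cubic bound if the numbers have $O(n)$ bits, while for unrestricted numbers no selection rule can replace it. The worst case is taken over all feasible initial triplets, as in [5, Section 5.2.3], and the lower bound uses non-zero initial levels. For runs starting from zero levels, we prove that the bound $O(n^4)$ of [5] is tight already for $U\le n^2$, and that the lowest level rule is exponential.

The method of [5] was developed further by Quanrud [7] and by Eickhoff et al. [4]. The strongest earlier lower bounds known to us are the cubic ones of Cheriyan and Maheshwari [2], for particular selection rules and ordinary flows. From their work we borrow the plan of driving excess through one expensive part of the network $\Omega(n^2)$ times. Our threshold rule is modelled on the excess scaling of Ahuja and Orlin [1], but we never shorten a push. Measuring the height of a node by the number of nodes under it is an idea of Cheriyan and Mehlhorn [3].

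We recall the algorithm of [5, Section 5]. Let $D=(V,A)$ be a digraph on $n$ nodes without parallel edges, and let $f\le g$ be bounds on its edges. Let $b$ be fully submodular with $b(\emptyset)=b(V)=0$, and let $B(b)$ be its base-polyhedron. As in [5], $g$ and $b$ may take the value $\infty$. Write $\widetilde m(X):=\sum_{v\in X}m(v)$, and let $\Psi_x(v)$ be the inflow minus the outflow of $x$ at $v$.

The algorithm keeps a vector $x$ with $f\le x\le g$, a member $m$ of $B(b)$, and levels $\Theta:V\to\{0,\dots,n\}$. Let $L_i:=\{v:\Theta(v)=i\}$ and

$$\Delta(u,v):=\min\{b(X)-\widetilde m(X):u\in X\subseteq V-v\}.$$

The **excess** of $v$ is $\mathrm{ex}(v):=\max\{0,\Psi_x(v)-m(v)\}$, and $v$ is **active** if this is positive. An **arc** from $u$ to $v$ is one of the following, provided that its capacity is positive:

- an edge $uv$, with capacity $g-x$;
- an edge $vu$, with capacity $x-f$;
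- the pair $(u,v)$, with capacity $\Delta(u,v)$.

The triplet $(x,m,\Theta)$ is **feasible** if all nodes with $\Psi_x(v)<m(v)$ lie in $L_0$ and no arc descends more than one level. An arc descending exactly one level is **admissible**.

A **push** along an admissible arc from an active node $s$ to $t$ moves the minimum of $\mathrm{ex}(s)$ and the capacity. An **edge-push** does so by changing $x$. A **node-push** increases $m(s)$ and decreases $m(t)$. A **treatment** of $s$ performs edge-pushes at $s$ while possible, then node-pushes while possible, and **lifts** $s$ by one level if it is still active. Pushes and lifts are the **basic operations**. The algorithm stops when no node is active or when some level under an active node is empty.

Whichever active nodes are selected, the triplet stays feasible, and at termination it yields a feasible submodular flow or a violating set [5, Lemmas 5.3 and 5.4]. There are at most $n^2$ lifts. A treatment uses no arc twice, because a tight set containing $s$ stays tight during pushes at $s$. Therefore

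$$\text{a treatment of a node of } L_i \text{ makes at most } 3|L_{i-1}| \text{ pushes.}\tag{1}$$

A **start** is an instance together with a feasible triplet. It is **integral** if all finite values of $f,g,b,x,m$ are integers. The **total excess** $\sum_v\mathrm{ex}(v)$ never increases during a run. Logarithms are to base 2.

## 2 The threshold rule

The rule works in **periods** of three steps, until the algorithm stops.

**Step 1** Let $\theta$ be the current total excess divided by $2n$.

**Step 2** While there are nodes of excess at least $\theta$, treat one of lowest level among them.

**Step 3** Treat active nodes of highest level until a lift occurs.

Since pushes are not shortened, one node may collect far more than $\theta$, and a single lift then raises all of it. To account for this, we regard the excess of a node as a column standing on its level.

**Lemma 2.1.** *If Step 2 of a period contains $\lambda$ lifts, then it consists of $O(n^2+n\lambda)$ basic operations.*

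**Proof.** For real $y$, let

$$W(y):=\sum_{v\in V}\min\{2,\max\{0,y-\Theta(v)\}\}.$$

This function is non-decreasing, lies between $0$ and $2n$, and has slope at least $|L_{i-1}|$ on $[i-1,i+1]$. Define

$$J(v):=\Big[\Theta(v),\ \Theta(v)+\frac{\mathrm{ex}(v)}{2\theta}\Big],\qquad \Phi:=\sum_{v\in V}\int_{J(v)}W(y)\,dy.$$

At the beginning of Step 2 the intervals have total length $n$, so $\Phi\le 2n^2$. We always have $\Phi\ge0$.

Lifting $s$ shifts $J(s)$ by one and does not increase $W$ anywhere. Hence it increases $\Phi$ by at most $2n$, whatever the length of $J(s)$.

Consider now all the pushes of one treatment of a node $s\in L_i$. Let $2\theta a$ be the amount they move. The interval $J(s)$ loses a part of length $a$ lying above $i$, which reduces $\Phi$ by at least $\int_i^{i+a}W$.

By the choice of $s$, every $u\in L_{i-1}$ had excess less than $\theta$ before the treatment, so $J(u)$ ended below $i-\frac12$. These intervals are extended by a total length of at most $a$. As $W$ is non-negative and non-decreasing, the extensions add at most $\int_{i-1/2}^{i-1/2+a}W$ to $\Phi$. Thus $\Phi$ drops by at least

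$$\int_i^{i+a}\big(W(y)-W(y-\tfrac12)\big)\,dy\ \ge\ 0.$$

If the treatment does not end with a lift, then $a\ge\frac12$, and the drop is at least $|L_{i-1}|/4$. By (1), such treatments make at most $12(2n^2+2n\lambda)$ pushes altogether. Each of the other $\lambda$ treatments consists of at most $3n+1$ operations. •

**Theorem 2.2.** *However the pushes are chosen, the threshold rule performs $O(n^4)$ basic operations. From an integral start of total excess $U\ge1$, it performs*

$$O\big(n^3+n^2\min\{\log U,\ n^2\}\big)$$

*basic operations.*

**Proof.** In Step 3, a node that has lost its excess receives no more, as no active node is above it. So this step has at most $n$ treatments and $O(n^2)$ operations. By Lemma 2.1, a run with $N$ periods has $O(n^3+n^2N)$ operations.

Every period but the last contains a lift, whence $N\le n^2+1$. At the end of Step 2 the total excess is less than $n\theta$, which is half of its value in Step 1. In the integral case this gives $N\le\log U+1$. •

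**Remark** The same bounds hold for the number of evaluations of $\Delta$. During a treatment of $s\in L_i$, a value $\Delta(s,t)$ that is zero stays zero. It is therefore enough to scan $L_{i-1}$ once, in any order.

## 3 Sending excess down a tower

This section builds the network used for the polynomial lower bounds. Excess will repeatedly descend a tower, where it causes many node-pushes, and return to the top at the price of a few lifts.

Assume that $n$ is large, and let $K=2^L$ satisfy $n/20<K\le n/10$. The network has at most $10K$ nodes. It is padded to $n$ nodes by isolated nodes on level 0.

### 3.1 Stages

Let $\beta$ be a submodular function on an index set $I$, and let $\mu_0\in B(\beta)$. The corresponding **stage** has an **inlet** $s_j$ and an **outlet** $t_j$ for each $j\in I$. For a set $X$ of these nodes, let $J:=\{j:s_j\in X\}$ and

$$b'(X):=\begin{cases}\beta(J)-\widetilde\mu_0(J)&\text{if } t_j\in X \text{ for every } j\in J,\\ \infty&\text{otherwise.}\end{cases}$$

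The sets of the first kind are closed under union and intersection, so $b'$ is submodular. Also, $0\in B(b')$.

For $m\in B(b')$, the **state** of the stage is the vector $\mu(j):=\mu_0(j)+m(s_j)+m(t_j)$. Since $m(t_j)\le b'(\{t_j\})=0$, adding unnecessary outlets to $X$ cannot decrease $b'(X)-\widetilde m(X)$. Consequently

$$\Delta(s_j,t_j)=\infty,\qquad \Delta(s_j,t_l)=\min\{\beta(J)-\widetilde\mu(J):j\in J\subseteq I-l\}\quad(l\ne j).\tag{2}$$

A push along $(s_j,t_j)$ is called **straight**. It moves all the excess and leaves the state unchanged. A push along $(s_j,t_l)$ with $l\neq j$ increases $\mu(j)$ and decreases $\mu(l)$.

We need two types of stages. In describing their use, we assume that the outlets are one level under the inlets and that no edge-push is possible at an inlet.

**Permutation stage of unit $w$.** Here $I=\{1,\dots,K\}$ and $\mu_0(j)=wj$. The value $\beta(J)$ is the sum of the $|J|$ largest numbers among $w,2w,\dots,Kw$.

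**Lemma 3.1.** *Suppose that $\mu/w$ is a permutation of $1,\dots,K$ and $\mathrm{ex}(s_j)\ge Kw$. Then $s_j$ can be treated by pushing exactly $w$ to each $t_l$ with $\mu(l)>\mu(j)$, and the rest to $t_j$. Afterwards $\mu/w$ is again a permutation, $j$ has the largest value, and the other indices keep their relative order.*

**Proof.** Let $\mu(l)=\mu(j)+w$. Interchanging these two values gives a member of $B(\beta)$, so $\Delta(s_j,t_l)\ge w$. The set $J=\{j\}\cup\{i:\mu(i)>\mu(l)\}$ gives equality in (2). Hence the push along $(s_j,t_l)$ carries out the interchange. Repeat this until $\mu(j)=Kw$, and finish with a straight push. •

We call this treatment a **promotion** of $j$. Suppose that all $K$ indices are promoted once, in any order. Each has to overtake those promoted before it, so

$$\text{the } K \text{ promotions make at least } K(K-1)/2 \text{ node-pushes.}\tag{3}$$

**Chain stage.** Here $I=\{0,\dots,2k-1\}$ and $\mu_0=0$. The function $\beta$ is zero on $\emptyset$, on $I$, and on the sets $Y_a:=\{a,\dots,2k-1\}$ with $a$ odd. It is infinite elsewhere. The $k$ numbers $-\widetilde\mu(Y_a)$ are the **slacks** of the stage. By (2), three kinds of pushes are available.

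- **Loading.** The pair $(s_0,t_{2k-1})$ has infinite capacity. Pushing $\alpha$ along it increases every slack by $\alpha$.
- **Unloading.** The capacity of $(s_{2k-1},t_0)$ is the least slack. Pushing $\alpha$ along it decreases every slack by $\alpha$.
- **Splitting.** For odd $a$, the capacity of $(s_a,t_{a-1})$ is the slack of $Y_a$. A push along it affects no other slack.

Thus one loading and one slightly smaller unloading create $k$ small capacities, which can then be used independently.

### 3.2 The network

The network has three parts.

**The tower** is made of $q$ stages and has layers $V_1,\dots,V_d$, where $d=2q+2$. We have $V_1=\{c\}$ and $V_d=\{r\}$. The layers $V_{2i}$ and $V_{2i+1}$ consist of the outlets and the inlets, respectively, of the $i$-th stage from the bottom. Each layer is ordered by the indices. There is an edge from every node to every later node of its layer. There is also an edge from every node of an even layer $V_{2i}$ to every node of $V_{2i-1}$.

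The bottom stage is always a permutation stage of unit 1. It has two additional **spare** indices, $-1$ and $0$, on which $\beta$ does not depend and $\mu_0$ is zero. All our towers will have at most $6K+2$ nodes.

**The ladder** is a directed path $z_{K+d+1}\to\dots\to z_1\to z_0$.

**The elevators** are $2P$ disjoint directed paths $Q(a,p)$, for $a\in\{0,1\}$ and $1\le p\le P$. Here $P$ is a parameter with $d<P\le K/d$. The path $Q(a,p)$ has $d-1$ nodes if $p<d$, and $d$ nodes otherwise. Its first node, the **entry**, receives an edge from $c$. Its last node sends an edge to $r$. We write $Q(h,p)$ for $Q(h\bmod 2,p)$.

All these edges have $g=\infty$. In addition, for $1\le h\le K$ and $1\le p\le P$, there is an edge from the entry of $Q(h,p)$ to $z_{h-1}$, called the **leak** of $(h,p)$. Its finite upper bound will be specified later. Every edge has $f=0$.

Let $e^*$ be the entry of $Q(0,P)$, and let $M$ be a positive integer. Initially $x=0$, $m(e^*)=-M$, $m(z_0)=M$, and $m=0$ elsewhere. The function $b$ is the sum of this initial $\widetilde m$ and the functions $b'$ of the stages. Thus $e^*$ is the only active node, and node-pushes occur only within stages.

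The initial levels are as follows.

- The node $z_i$ is on level $i$, and the layer $V_j$ is on level $j$.
- An elevator is **ready for $h$** if its $j$-th node is on level $h+j-1$ for every $j$. The elevators $Q(1,p)$ are ready for 1, and the elevators $Q(0,p)$ with $p<P$ are ready for 2.
- The elevator $Q(0,P)$ is ready for 0, except that its entry is on level 1.

No edge descends more than one level, and each stage occupies two consecutive levels. So the triplet is feasible.

### 3.3 Description of the run

We now choose the pushes, and have no control over the selection of nodes.

The run is divided into **passes** $(1,1),\dots,(1,P),(2,1),\dots,(K,P)$. During pass $(h,p)$, the entry of $Q(h,p)$ is the **current entry**, and the pass ends when this node is lifted. The excess it holds at that moment is the **token** of the next pass. The first token is the excess of $e^*$, and we regard $(0,P)$ as the pass before $(1,1)$. The passes with $p\le d$ only serve to raise the tower. The others are **working passes**.

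The units moved by non-straight pushes in the bottom stage are **crumbs**. The rest of the token travels in one or more **pieces**. A pass is **complete** if all its pieces reach the current entry before it ends. Crumbs may stay behind.

During pass $(h,p)$, a node of $V_j$ is **low** if it is on level $h+j-1$ and **high** if it is on level $h+j$. The following properties will hold at the beginning of the pass. They hold for $(1,1)$.

**(P1)** The layer $V_j$ is high for $j<p$ and low for $j\ge p$. If $p=2$, the nodes of $V_2$ other than the first may also be high.

**(P2)** The elevator $Q(h,p')$ is ready for $h$ if $p'\ge p$, and for $h+2$ if $p'<p$. The elevators of the other parity are ready for $h+1$. The exception is the elevator of the previous pass $(h^-,p^-)$. It is ready for $h^-$, apart from its entry, which is on level $h^-+1$.

**(P3)** The excess outside the ladder consists of the token and of crumbs. The crumbs lie at $c$ and at non-spare nodes of $V_2$.

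**Lemma 3.2.** *Suppose that (P1)–(P3) hold at the beginning of pass $(h,p)$. Whatever nodes are selected, the pushes can be chosen so that the following hold until the pass ends.*

*(a) The token travels to $r$ undivided.*

*(b) If $p\le d$, it continues undivided to the current entry, and no stage changes its state.*

*(c) If $p>d$, the tower stays high and no edge-push is possible at an inlet. Thus a piece at $r$, or at an outlet above the bottom stage, can be sent to any inlet of the next stage, and the pushes of Section 3.1 are available there.*

*(d) Excess enters the ladder only through the leak of $(h,p)$. The current entry is lifted only after it has saturated this leak.*

*If the pass is complete, then (P1)–(P3) hold for the next one.*

**Proof.** A ladder node always pushes everything down the ladder, so its level never changes. The node $z_0$ never becomes active.

*The bottom of the tower.* The current entry is on level $h$, and its only neighbour on level $h-1$ is $z_{h-1}$. It therefore pushes into the leak, and it is lifted only if excess remains. We shall use no other leak, so (d) holds.

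All entries are on level at least $h$. Hence a treatment of $c$, when $c$ is low, is just a lift. When $c$ is high, it pushes everything to the current entry.

A node of $V_2$ pushes everything to $c$ when this edge is admissible, except in the sweep described below. If the edge is not admissible, then the node is low and $c$ is high. In that case the node has no admissible arc, and it is lifted.

*The ride.* Let $e_1,\dots,e_\ell$ be the nodes of $Q(h^-,p^-)$. The token is at $e_1$, on level $h^-+1$. The nodes $c$ and $e_2$ are not lower. The ladder neighbours of $e_1$ have levels of parity opposite to that of $h^-$. So $e_1$ has no admissible arc and is lifted. We then push the token to $e_2$.

By (P1) and the choice of the lengths of the elevators, $r$ is on level $h^-+\ell$. Thus, when the token arrives at $e_j$ $(2\le j\le\ell)$, this node is on level $h^-+j-1$ and both its neighbours are on level $h^-+j$. It is lifted twice, and we push the token forward. In the end the token is at $r$ and the elevator is ready for $h^-+2$. This proves (a).

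*Raising the tower.* Observe that an inlet has no admissible edge when its whole layer is on one level. Indeed, its edges join it only to its own layer and to the next layer up, which is not on a lower level. So the token can descend by edges and straight pushes through low layers, and also through high layers.

If $p=1$, send the token to the spare outlet $t_0$ of $V_2$. This node is still low, since it holds no crumbs. From there the token proceeds by the rules for the bottom of the tower. When it reaches the current entry, $c$ is high. The first node $t_{-1}$ of $V_2$ has not been active, so it remains low.

If $2\le p\le d$, send the token to the first node of $V_p$, which is low. Since $V_{p-1}$ is high, a low node of $V_p$ has no admissible arc. For $p=d$ this also uses the fact that the last node of every elevator is now on level at least $h+d-1$, which follows from (P2) and the ride.

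The node holding the token is therefore lifted. We push the token to the first node of $V_p$ that is still low. That node is lifted in turn, and so on. When this **sweep** has made the whole layer high, the token descends through high layers. This proves (b).

*Working passes.* If $p>d$, the whole tower is high. Each of its nodes has an admissible arc of infinite capacity, so none is lifted. Together with the observation on inlets, this proves (c).

After a complete pass only crumbs remain in the tower. A spare outlet forwards everything it receives along with the token, so (P3) holds. The level changes described above give (P1) and (P2), since high for $h$ means low for $h+1$. •

No level in this run exceeds $K+d+1$, so the ladder prevents an empty level under an active node. The algorithm therefore cannot stop while some excess remains outside the ladder.

The purpose of the leaks is to force a selection rule to move every piece.

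**Lemma 3.3.** *Let $M'$ be the excess outside the ladder at the beginning of a pass, and let $\gamma<M'$ be the capacity of its leak. At the end of the pass, the excess outside the ladder is $M'-\gamma$. If every piece has size at least $M'-\gamma$, then the pass is complete.*

**Proof.** The first statement follows from Lemma 3.2(d). While a piece of size at least $M'-\gamma$ is on its way, the current entry has received at most $\gamma$. All of this fits into the leak, so the entry is not lifted. •

## 4 Lower bounds

### 4.1 Arbitrary selection rules

**Theorem 4.1.** *For every sufficiently large $n$ and every $U\ge n^6$, there is an integral start with $n$ nodes, total excess at most $U$, and non-zero levels, that has the following property. However the active nodes are selected, the pushes can be chosen so that the number of node-pushes is*

$$\Omega\Big(n^3+n^2\min\Big\{\frac{\log U}{\log n},\ \frac{n^2}{\log^2 n}\Big\}\Big).$$

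**Proof.** It suffices to give one start for each of the two terms. In both, $\kappa$ will bound the number of crumbs created in all the passes considered. The token of a pass then has size between $M'-\kappa$ and $M'$. By Lemma 3.3,

$$\text{a pass with a single piece is complete if its leak has capacity at least }\kappa.\tag{4}$$

*The first term.* Let the tower have only the bottom stage, so that $d=4$. Let $P=\lfloor K/4\rfloor$. There are $N=KP$ passes. Put $\kappa=NK$ and $M=(N+1)\kappa\le n^6$, and give every leak capacity $\kappa$.

Every token has size at least $\kappa\ge K$. In each working pass, send it to the inlet $s_j$ with $\mu(j)=1$ and promote $j$. This makes $K$ node-pushes and creates $K-1$ crumbs. All passes are complete by (4), and $\Omega(n^2)$ of them are working passes. This gives $\Omega(n^3)$ node-pushes.

*The second term.* From the top down, the tower consists of chain stages $C_1,\dots,C_L$, followed by the bottom stage. The stage $C_i$ has $2^i$ indices. The tower has $6K+2$ nodes, and $d=2L+4$.

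Choose the largest $P\le K/d$ for which $2L+1$ divides $P-d$. For each $h$, group the working passes into **rounds** of $2L+1$ consecutive passes. There are $\Theta(n^2/\log^2 n)$ rounds. Let $R$ be the minimum of their number and $\lfloor\log U/(6\log n)\rfloor$. We use the first $R$ rounds. Define

$$\kappa:=RK^2,\qquad a_{R+1}:=\kappa,\qquad a_\rho:=8K^2a_{\rho+1}\quad(1\le\rho\le R),\qquad M:=2a_1.$$

Since $1\le R\le K^2$, we have $M\le n^{2R+4}\le U$.

In round $\rho$, let $\varepsilon_i:=a_\rho/4^i$ for $1\le i\le L$. These numbers are integers, and $\varepsilon_L=8a_{\rho+1}\ge8\kappa$. The round begins with two passes for each $i=1,\dots,L$.

1. The whole token loads $C_i$ and goes straight through the other stages. The leak has capacity $\varepsilon_i$.
2. The whole token unloads $C_i$ and goes straight through the other stages. The leak has capacity $\kappa$.

The last pass of the round is the **splitting pass**. Its leak is chosen so that exactly $2a_{\rho+1}$ remains outside the ladder. The leaks of all passes not mentioned so far have capacity $\kappa$. By Lemma 3.3, all these capacities can be fixed in advance.

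**Claim 4.2.** *Suppose that all slacks are zero at the beginning of round $\rho$. Then the pushes can be chosen so that its passes are complete, each of the $K$ non-spare indices of the bottom stage is promoted once, and all slacks return to zero.*

**Proof.** The first $2L$ passes are complete by (4). The token that loads $C_i$ exceeds the token that unloads it by an amount $\sigma_i$ with $|\sigma_i-\varepsilon_i|\le\kappa$. In particular, the unloading push moves the whole token. Afterwards every slack of $C_i$ equals $\sigma_i$, and

$$\varepsilon_i/2\le\sigma_i\le3\varepsilon_i/2.$$

After the previous round, or at the start if $\rho=1$, the excess outside the ladder was $2a_\rho$. At most $d$ non-working passes have occurred since then. So the token of the splitting pass has size at least

$$2a_\rho-\sum_{i=1}^L\varepsilon_i-(d+L+1)\kappa\ \ge\ \tfrac53a_\rho-(3L+5)\kappa\ \ge\ a_\rho.$$

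Here we used $a_\rho\ge8K^2\kappa$.

Suppose that $2^{i-1}$ pieces, each of size at least $2\varepsilon_i$, come down to $C_i$. This is the case for $i=1$. Send them to distinct inlets of odd index. The inlet $s_a$ pushes $\sigma_i$ to $t_{a-1}$ and the rest straight to $t_a$. These treatments do not affect each other, so their order is irrelevant. They reduce all slacks of $C_i$ to zero and put one piece on each of the $2^i$ outlets. Each new piece has size at least $\varepsilon_i/2$, which equals $2\varepsilon_{i+1}$ when $i<L$.

By induction, $K$ pieces of size at least $4a_{\rho+1}$ leave $C_L$. Send them to the $K$ non-spare inlets of the bottom stage, one to each. Promote each index when its inlet is selected. Every piece loses fewer than $K$ units as crumbs.

Hence all pieces, at all times, have size at least $2a_{\rho+1}$. By Lemma 3.3 the pass is complete, so all the treatments described take place. •

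A round creates fewer than $K^2$ crumbs, which justifies the value of $\kappa$. The non-working passes are complete by (4) and do not change the slacks. Thus Claim 4.2 applies to each of the $R$ rounds. By (3), there are at least $RK(K-1)/2$ node-pushes. • •

**Remark** The start does not depend on the selection rule. The rule may be randomized, and it may know both the instance and our way of choosing pushes. We also chose among admissible edges, but the cubic bound of [5, Theorem 5.6] allows any choice of edges. The gap is therefore due to the node-pushes.

### 4.2 The highest level rule

For the rule used in [5], neither large numbers nor prepared levels are needed.

**Theorem 4.3.** *For every sufficiently large $n$, there is an integral start with $n$ nodes, $\Theta\equiv0$ and total excess at most $n^2$, from which some run obeying the highest level rule makes $\Omega(n^4)$ node-pushes.*

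**Proof.** Let the tower consist of a permutation stage of unit $K$ above the bottom stage. Take $P=\lfloor K/6\rfloor$ and $M=K^2$, and delete all leaks. We first use the initial levels of Section 3.2, which we denote by $\Theta^*$.

In a working pass, send the token to the inlet of the upper stage whose index has the smallest $\mu$-value, and promote this index. Each of the $K$ outlets receives exactly $K$ units. Forward these pieces to distinct non-spare inlets of the bottom stage, and promote every one of their indices.

The whole tower lies above the current entry. So the highest level rule empties the tower before it treats the entry. The pass is complete and leaves no crumbs behind. In a non-working pass the token is the only excess, so that pass is complete too. By (3), the $\Omega(n^2)$ working passes make $\Omega(n^4)$ node-pushes.

It remains to reach $\Theta^*$ from zero levels. Give one unit of excess to every node of the tower, the ladder and the elevators other than $z_0$ and $e^*$. This is done by translating $m$ and $b$, with the compensating change at $z_0$. For each of these nodes $v$ outside the ladder, add an edge with bounds 0 and 1 from $v$ to $z_{\Theta^*(v)-1}$. Break ties on level 0 in the following order:

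1. $z_1,z_2,\dots$, and then $c$;
2. the layers $V_2,\dots,V_d$, each from its last node to its first;
3. the elevators, each from its last node to its entry, with $e^*$ at the very end.

When the turn of a node $v\ne c$ comes, every arc leaving it leads to an earlier node or to $z_0$. For edges this is immediate. Within a stage, the following sets are tight at the initial $m$: each single outlet, each spare pair $\{s_j,t_j\}$, and $\{s_l,t_l:l\ge j\}$ for each $j\ge1$. This gives the statement for the remaining arcs.

By induction, the earlier nodes are on their levels $\Theta^*$. As $\Theta^*$ is feasible, $v$ has no admissible arc until it reaches level $\Theta^*(v)$. The same holds for $c$, because $\Theta^*(c)=1$. We then push the unit of $v$ to $z_{\Theta^*(v)-1}$ and on down the ladder. All other active nodes are on level 0 meanwhile, so the highest level rule is obeyed. No empty level arises under an active node, since the ladder is built first.

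Finally $e^*$ is lifted to level 1. The added edges are now saturated and give only arcs leaving the ladder. The run described above can begin. •

By Theorem 2.2, the threshold rule finishes from the same start in $O(n^3)$ operations.

### 4.3 The lowest level rule

For matroid partition, selecting an element of lowest level leads to a polynomial algorithm [5, Section 2]. For submodular flows with freely chosen pushes it does not, so the threshold in Section 2 cannot be omitted.

**Theorem 4.4.** *For every $q\ge1$, there is an integral start with $4q+1$ nodes and $\Theta\equiv0$, from which some run that always treats an active node of lowest level makes at least $2^q$ node-pushes.*

**Proof.** Take $q$ permutation stages, each on the two indices 1 and 2. Stage $i$ has unit $2^{i-1}$. Its outlets form layer $2i-1$ and its inlets form layer $2i$. A further node $z$ forms layer 0.

An edge with bounds $0$ and $\infty$ leads from each outlet of stage $i$ to the inlet of stage $i-1$ with the same index, or to $z$ if $i=1$. Let $x=0$. By translating $m$ and $b$, give excess $2^{i-1}$ to each outlet and $2^i$ to each inlet of stage $i$, with the compensating change at $z$. Within a layer, break ties in favour of index 1.

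We claim that a node of layer $j$ keeps its excess until it reaches level $j$, and then stays on that level. Its arcs lead to layers numbered at least $j-1$. By induction, a node there is either on the level of its layer or still active. In the second case it is not under the selected node. So no arc is admissible before level $j$. On level $j$, an arc of infinite capacity is admissible, and an inlet has no admissible edge.

A **visit** to stage $i$ consists of promoting index 1 and later index 2, each with excess $2^i$. By Lemma 3.1, each of the two promotions puts $2^{i-1}$ units on both outlets, and a visit restores the state.

Let $i>1$. After either promotion, the first outlet forwards its excess. The lowest level rule takes this excess all the way to $z$ before the second outlet is treated. Thus each promotion in stage $i$ causes a visit to stage $i-1$.

The initial excess of the top layer gives one visit to stage $q$. This causes $2^{q-1}$ visits to stage 1, each with at least two node-pushes. •

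**Remarks** Theorems 2.2 and 4.1 leave a gap of $O(\log^2 n)$. We also do not know whether Theorem 4.1 remains true for starts with $\Theta\equiv0$. The preparation used in Theorem 4.3 does not settle this, since another selection rule may postpone building the ladder.
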